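# The Relabelling Gap: Differential Approximation of Every CSP, and the Optimal Factor 2/π for 2 CSP-2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential ratio of a solution is its gain over the worst solution value, divided by the diameter of the instance. Culus and Toulouse proved that 2 CSP-$q$ is approximable within a constant differential factor, by reduction to Nesterov's factor $2-\pi/2$ for 2 CSP-2. We ask for the best possible factor.

With every finite constraint language $\Gamma$ we associate two gaps $\alpha_1(\Gamma)\le\alpha_\infty(\Gamma)$ of the basic semidefinite relaxation. Every factor below $\alpha_1(\Gamma)$ is achievable in randomized polynomial time, uniformly in arity two and with polynomial advice in general. By the recently announced Unique Games theorem, every factor above $\alpha_\infty(\Gamma)$ is NP-hard. This determines the threshold of every language whose worst value is computable in polynomial time. Exceeding $\alpha_1(\Gamma)$ is at least as hard as Unique Games with an isolated solution, a problem whose complexity we leave open.

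For 2 CSP-2 and box-constrained quadratic programming, we raise Nesterov's factor to $2/\pi-\varepsilon$. Every factor above $2/\pi$ is NP-hard, and this result does not use Unique Games.

**Keywords:** Differential approximation · Optimization constraint satisfaction problems · Semidefinite programming · Unique Games

## 1 Introduction

### 1.1 Constraint Languages and Their Optimization Problems

Fix integers $q,k\ge2$, and write $[q]=\{1,\dots,q\}$. A *language* $\Gamma$ is a finite set of rational-valued functions over $[q]$, of arity at most $k$. An instance $I$ of CSP($\Gamma$) asks to maximize over $[q]^n$ a function

$$v(I,x)=\sum_C w_C\,P_C(x_C),\qquad P_C\in\Gamma,\quad w_C>0.$$

Minimization is covered by passing to $-\Gamma$. We assume that $\Gamma$ is closed under permuting and identifying arguments, so that the variables of a constraint $C$ are distinct. The problem $k$ CSP-$q$ is obtained when $\Gamma$ contains all the predicates of arity at most $k$. For a distribution $\nu$, we write $P(\nu)$ for the mean of $P$ under $\nu$.

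### 1.2 Their Best Differential Factors

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the largest and the smallest solution values, and let $\Delta=\mathrm{opt}(I)-\mathrm{wor}(I)$. A solution $x$ is *$\rho$-approximate* if

$$v(I,x)\ge\rho\,\mathrm{opt}(I)+(1-\rho)\,\mathrm{wor}(I).$$

Nesterov [11] obtained $\rho=2-\pi/2\approx0.429$ for 2 CSP-2, and Ye [16] extended his analysis to the box $[-1,1]^n$. We know of no later improvement of this factor. Culus and Toulouse [3] deduced the factor $(2-\pi/2)/(q-1)^2$ for 2 CSP-$q$. They used pairs of arrays to compare solutions obtained by renaming the letters of an optimal solution, and they studied these arrays further in [4].

For the standard ratio, Raghavendra [14] and Raghavendra and Steurer [15] showed that one semidefinite relaxation is optimal for every CSP under the Unique Games Conjecture [9]. A proof of this conjecture was announced in [12]. Their theory does not settle the differential ratio, for two reasons. First, the guarantee involves $\mathrm{wor}(I)$, which is in general NP-hard to compute. Second, their rounding loses $\varepsilon\sum_Cw_C$, which is much more than $\Delta$ when constraints cancel each other.

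### 1.3 Outline

**Definition 1.** A *relaxed solution* $\mu$ of $I$ gives each constraint $C$ a distribution $\mu_C$ on the assignments of its variables. There must exist distributions $\mu_i$ on $[q]$, and a positive semidefinite matrix $\Sigma$ indexed by $[n]\times[q]$, such that under every $\mu_C$:

- variable $i$ has law $\mu_i$;
- the indicators $[x_i=a]$ have the covariances given by $\Sigma$.

The value of $\mu$ is $v(I,\mu)=\sum_Cw_CP_C(\mu_C)$.

A *relabelling* is a tuple $\sigma$ of maps $\sigma_i:[q]\to[q]$. It sends solutions to solutions, and relaxed solutions to relaxed solutions. The partition-based solutions of [3] are the relabellings of an optimal solution in which all the $\sigma_i$ are equal. No relabelling of a true solution falls below $\mathrm{wor}(I)$, whereas a relabelling of a relaxed solution may. We therefore measure a relaxed solution against its own worst relabelling.

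**Definition 2.** For $r\ge1$, let $\mathrm{wor}_r(I,\mu)$ be the minimum, over maps $\sigma_i:[q]^r\to[q]$, of

$$\sum_Cw_C\,\mathbb E\,P_C\big((\sigma_i(x^1_i,\dots,x^r_i))_{i\in C}\big),$$

where $x^1,\dots,x^r$ are independent samples of $\mu_C$. Let $\mathrm{wor}_\infty=\inf_r\mathrm{wor}_r$. Then $\alpha_r(\Gamma)$ is the largest $\alpha\in[0,1]$ such that every pair $(I,\mu)$ satisfies

$$\mathrm{opt}(I)\ge\alpha\,v(I,\mu)+(1-\alpha)\,\mathrm{wor}_r(I,\mu).\tag{1}$$

We call $\alpha_1(\Gamma)$ the *relabelling gap*.

Since $\mathrm{wor}_\infty\le\mathrm{wor}_1\le\mathrm{wor}$, we have $\alpha_1\le\alpha_\infty$. Section 2 treats the Boolean quadratic case, in which an explicit identity is available.

**Theorem 1.** *For every $\varepsilon>0$, 2 CSP-2 and the maximization of a quadratic function over $[-1,1]^n$ are approximable within factor $2/\pi-\varepsilon$ in randomized polynomial time. The maximization of a Hermitian form over complex vectors with unimodular entries is approximable within factor $\pi/4-\varepsilon$. In all three problems, every factor above the stated constant is NP-hard.*

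Through the reductions of [3], this also gives $(2/\pi-\varepsilon)/(q-1)^2$ for 2 CSP-$q$ and $1/\pi-\varepsilon$ for 3 CSP-2.

Section 3 treats all languages. We say that $\Gamma$ is *bounded* if there is a constant $B$ such that $|v(I,\mu)-\mathrm{wor}(I)|\le B\Delta$ for all $(I,\mu)$.

**Theorem 2.** *For every $\Gamma$ and $\varepsilon>0$, CSP($\Gamma$) is approximable within factor $\alpha_1(\Gamma)-\varepsilon$ by a randomized polynomial time algorithm with polynomial advice depending only on $n$. No advice is needed if $\Gamma$ is bounded. Every language of arity two is bounded.*

A *unique game* is a bipartite graph with a permutation $\pi_{uu'}$ of $[R]$ on each edge, where $u$ denotes the left end. A labelling $L$ satisfies the edge if $L(u')=\pi_{uu'}(L(u))$. Problem UG($\delta,R$) asks to distinguish the following two cases:

- *Yes:* some labelling $L$ satisfies at least a fraction $1-\delta$ of the edges.
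- *No:* every labelling satisfies at most a fraction $\delta$ of the edges.

The Unique Games theorem [12], a preprint that we take as given, states that for every $\delta>0$ this problem is NP-hard for some $R$.

In *Isolated* UG($\delta,R$), the Yes case carries one more promise. For every labelling $L'$, the edges that $L'$ satisfies and whose left end has $L'(u)\ne L(u)$ form at most a fraction $\delta$ of all the edges. Section 4 proves the following.

**Theorem 3.** *Let $\rho\le1$.*

1. *If $\rho>\alpha_\infty(\Gamma)$, there is $\delta>0$ such that, for all $R$, UG($\delta,R$) reduces in polynomial time to approximating CSP($\Gamma$) within factor $\rho$.*
2. *If $\rho>\alpha_1(\Gamma)$, the same holds for Isolated UG($\delta,R$).*

**Corollary 1.** *Assume $P\ne NP$ and the Unique Games theorem. If $\mathrm{wor}(I)$ is computable in polynomial time on CSP($\Gamma$), then every factor below $\alpha_1(\Gamma)$ is achievable in randomized polynomial time without advice, and every factor above it is NP-hard.*

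**Corollary 2.** *Suppose that, for every $\delta>0$, there is $R$ such that Isolated UG($\delta,R$) has no polynomial size circuits. Then, for every $\Gamma$, $\alpha_1(\Gamma)$ is the supremum of the factors achievable in randomized polynomial time with polynomial advice.*

We do not prove the hypothesis of Corollary 2. Without it, our general conclusion is that the threshold lies between $\alpha_1$ and $\alpha_\infty$.

## 2 Relabelling a Relaxed Solution

In Sections 2 and 3, $\varepsilon$ is fixed, $x^*$ is an optimal solution, and we omit $I$ from the notation.

Expand $v$ in the monomials $\prod_{i\in S}[x_i=a_i]$ with $|S|\le k$ and all $a_i<q$. Each non-constant coefficient is an alternating sum of at most $2^k$ values of $v$, with as many plus as minus signs. After dropping the constant term and scaling the largest coefficient to modulus 1, we thus have $\Delta\ge2^{-k}$. The continuous problems of Theorem 1 are normalized likewise, since their coefficients are also $O(\Delta)$. Hence an additive error $\varepsilon$ is $O(\varepsilon\Delta)$.

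Convex programs and Gaussian samples are computed to exponential precision. Feasibility is restored by a tiny move towards an interior point, and we neglect these errors. We also use the following fact without further comment. For a random variable of polynomial range, polynomially many samples include, with overwhelming probability, one that is at least the mean minus $\varepsilon$ and one that is at most the mean plus $\varepsilon$.

### 2.1 Learning Which Relaxed Solution to Round

We do not round an optimal relaxed solution. Instead, each rounding returns an inequality that guides the next one. This is the round-or-cut principle [2], implemented by online gradient ascent [17].

**Lemma 1.** *Let $\mathcal R$ be a compact convex set of polynomial dimension and diameter, onto which one can project in polynomial time, and let $\mu^*\in\mathcal R$. Suppose that, given $\mu\in\mathcal R$, one can find in polynomial time a solution $y$ and an affine function $\ell$, with gradient of polynomial norm, such that*

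$$v(y)\ge\ell(\mu)-\varepsilon'\qquad\text{and}\qquad\ell(\mu^*)\ge V.$$

*Then one can find in polynomial time a solution of value at least $V-\varepsilon'-\varepsilon$. Neither $\mu^*$ nor $V$ needs to be known.*

*Proof.* Let $D$ bound the diameter and $G$ the gradients. Start anywhere in $\mathcal R$, and let $\mu^{t+1}$ be the projection of $\mu^t+\lambda\nabla\ell_t$. Then

$$\|\mu^{t+1}-\mu^*\|^2\le\|\mu^t-\mu^*\|^2-2\lambda\big(\ell_t(\mu^*)-\ell_t(\mu^t)\big)+\lambda^2G^2.$$

Sum over $T=\lceil(DG/\varepsilon)^2\rceil$ rounds, with $\lambda=D/(G\sqrt T)$. The average of $\ell_t(\mu^*)-\ell_t(\mu^t)$ is at most $\varepsilon$. We return the best $y$ found. □

### 2.2 The Factors 2/π and π/4

For a real or complex number $z\ne0$, let $\operatorname{sgn}z=z/|z|$. Let $g,g'$ be standard real, respectively complex, Gaussians with correlation $t$, and put $u=\mathbb E[\operatorname{sgn}g\;\overline{\operatorname{sgn}g'}]$. Let $c=2/\pi$ in the real case, and $c=\pi/4$ in the complex case.

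**Property 1.** *There are numbers $b_j\ge0$, with $\sum_jb_j=1-c$ and $\sum_j2jb_j\le1$, such that*

$$u=t\Big(c+\sum_{j\ge1}b_j|u|^{2j}\Big).\tag{2}$$

*Proof.* As $u$ and $t$ have the same argument, we may take $t\in(0,1]$. In the real case, $t=\sin(\pi u/2)$. Euler's product gives

$$\frac ut=\frac2\pi\prod_{m\ge1}\Big(1-\frac{u^2}{4m^2}\Big)^{-1},$$

which is a series in $u^2$ with non-negative coefficients.

In the complex case, Haagerup [7] proved that $t=\frac4\pi u-\sum_{j\ge1}a_ju^{2j+1}$ on $[0,1]$, with all $a_j\ge0$. Hence $u/t=\frac\pi4\big(1-\frac\pi4\sum_ja_ju^{2j}\big)^{-1}$ again has non-negative coefficients.

In both cases, $u/t$ equals 1 at $u=1$, which gives the first sum. Moreover $u/t\ge u$, so the derivative of $u/t$ at $u=1$ is at most 1. This gives the second sum. □

*Proof of Theorem 1.* Adding a coordinate $x_0$ of modulus 1 makes the objective a form $v(x)=\langle A,xx^\dagger\rangle$. Solutions of the original problem are recovered by multiplying by $\bar x_0$. Let $\mathcal R$ be the set of positive semidefinite matrices with unit diagonal. For the box, we only require $X_{00}=1$ and $X_{ii}\le1$. Let $\mu^*=x^*(x^*)^\dagger$.

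Given $X\in\mathcal R$, write $X=DX'D$, where $D$ is diagonal and non-negative and $X'$ is a correlation matrix. Let $s=\operatorname{sgn}g$, where $g$ is Gaussian with covariance $X'$, and let $U=\mathbb E\,ss^\dagger$. The vector $y=Ds$ is a solution.

Let $\sigma^{(j)}$ be the entrywise product of $j$ independent copies of $s$ and $j$ further independent copies of $\bar s$. Then $\mathbb E\,\sigma^{(j)}\sigma^{(j)\dagger}$ has entries $|U_{ii'}|^{2j}$. Denoting the entrywise product by $\circ$, identity (2) yields

$$\mathbb E\,v(y)=c\,\langle A,X\rangle+\sum_jb_j\,\mathbb E\,\langle A,X\circ\sigma^{(j)}\sigma^{(j)\dagger}\rangle.\tag{3}$$

All the inner products here are polynomially bounded, and $\sum_{j>J}b_j\le1/(2J)$. By sampling $y$ and the $\sigma^{(j)}$ for polynomially many $j$, we thus find a solution $y$ and a vector $\sigma$ with unimodular entries such that $v(y)\ge\ell(X)-O(\varepsilon)$, where

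$$\ell(Y)=c\,\langle A,Y\rangle+(1-c)\,\langle A,Y\circ\sigma\sigma^\dagger\rangle.$$

Now $\sigma\circ x^*$ is a solution, so

$$\ell(\mu^*)=c\,\mathrm{opt}+(1-c)\,v(\sigma\circ x^*)\ge c\,\mathrm{opt}+(1-c)\,\mathrm{wor}.$$

Lemma 1 gives the factor $c-O(\varepsilon)$.

For the hardness, Briët, Regev and Saket [1, Theorem 1.3] proved that $\max x^\dagger Ax$ is NP-hard to approximate within any standard ratio above $c$, for positive semidefinite $A$ and unimodular real, respectively complex, entries. They state this for the square root of the maximum. On such instances $\mathrm{wor}\ge0$, so a $\rho$-approximate solution has value at least $\rho\,\mathrm{opt}$. By convexity, the maximum over the box is the maximum over its vertices. □

## 3 Approximating Within the Relabelling Gap

We now obtain a substitute for (3) for an arbitrary language. Fix a rational $\alpha\in[0,\alpha_1(\Gamma)]$ within $\varepsilon$ of $\alpha_1(\Gamma)$. Inequality (1) holds for this $\alpha$ with $r=1$.

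### 3.1 Gaussian Rules

Fix a finite set $\mathcal P$ of distributions with full support on $[q]$, called *types*. For each $p\in\mathcal P$, fix $\chi_p:[q]\to\mathbb R^{q-1}$ with mean zero and identity covariance under $p$. If $\nu$ is a joint distribution with marginals $p_s\in\mathcal P$, let $X(\nu)$ be the matrix with blocks

$$X_{st}=\mathbb E_\nu\,\chi_{p_s}(x_s)\chi_{p_t}(x_t)^\top.$$

This is the covariance of the indicators, written in another basis.

A *rule* $\phi$ over a finite alphabet $E$ consists of a dimension $d$, a finite set of rational $(q-1)\times d$ matrices, and an element of $E$ for each pair made of a type and one of these matrices. For an arbitrary matrix $g$, $\phi(p,g)$ is the element attached to $p$ and to the matrix nearest to $g$.

Let variables $s$ have types $p_s$, and let $X\succeq0$ have identity diagonal blocks. To *run* $\phi$ on $X$, draw $d$ independent columns from $N(0,X)$, cut them into blocks $g_s$, and output $(\phi(p_s,g_s))_s$. We denote by $\phi[\nu]$ the law of the output for $X=X(\nu)$.

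Rules $\phi$ over $[q]$ output solutions, while rules $\psi$ over $[q]^{[q]}$ output relabellings. We write $\psi[\nu]\cdot\nu$ for the law of $\sigma(x)$, where $\sigma\sim\psi[\nu]$ and $x\sim\nu$ are independent.

**Lemma 2.** *Let $(P_m,\nu_m,\lambda_m)$ be a finite family, where $P_m\in\Gamma$, $\lambda_m\ge0$, and $\nu_m$ has full support and marginals in $\mathcal P$. Then*

$$\sup_\phi\sum_m\lambda_mP_m(\phi[\nu_m])\ \ge\ \alpha\sum_m\lambda_mP_m(\nu_m)+(1-\alpha)\inf_\psi\sum_m\lambda_mP_m(\psi[\nu_m]\cdot\nu_m).$$

*Proof.* We build an instance whose solutions are rules, in the spirit of the folding of [15]. Let $\delta$ be small and $d$ be large. Take a finite $\delta$-net of the $(q-1)\times d$ matrices $U$ with $UU^\top=\mathrm{Id}$. Represent each $U$ by its own rational matrix, within $\delta$ of $\sqrt d\,U$. The instance $J$ has one variable $(p,U)$ for each type and each point of the net.

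For each $m$, draw the blocks $g_s$ for $X(\nu_m)$, and let $U_s$ be the point whose representative is nearest to $g_s$. By the law of large numbers, with probability at least $1-\delta$ we have

$$U_sU_t^\top=X_{st}(\nu_m)+O(\delta)\quad\text{for all }s,t.$$

For each tuple $(U_s)$ with this property, apply $P_m$ to the variables $(p_s,U_s)$, with weight $\lambda_m$ times the probability of the tuple. These variables are distinct, since full support implies $\|X_{st}(\nu_m)\|<1$ for $s\ne t$. Give this constraint the local distribution

$$\nu_m(x)+\prod_sp_s(x_s)\cdot\sum_{s<t}\chi_{p_s}(x_s)^\top\big(U_sU_t^\top-X_{st}(\nu_m)\big)\chi_{p_t}(x_t).$$

For small $\delta$, this is a distribution within $O(\delta)$ of $\nu_m$. It has the same marginals, and its blocks are $U_sU_t^\top$. The matrix of all the blocks $UU'^\top$ is positive semidefinite, so we have defined a relaxed solution $\mu$ of $J$.

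Solutions and relabellings of $J$ are rules. Up to $O(\delta)$, therefore:

- $\mathrm{opt}(J)$ is at most the supremum in the statement;
- $v(J,\mu)$ equals $\sum_m\lambda_mP_m(\nu_m)$;
- $\mathrm{wor}_1(J,\mu)$ is at least the infimum in the statement.

Apply (1), which extends to real weights by continuity, and let $\delta\to0$. □

### 3.2 Finitely Many Rules Suffice

Dimension reduction for Gaussian rules is known with an error proportional to the total weight [5, 6]. We need an error proportional to the diameter. We obtain it from the analyticity of the noise semigroup, an idea reminiscent of [13].

Let $f:[Q]^n\to\mathbb R$ be a sum of functions of at most $k$ variables each. Describe a distribution on $[Q]$ by its first $Q-1$ probabilities, that is, by a point of a simplex $\mathcal S\subset\mathbb R^{Q-1}$. Taking means under product distributions extends $f$ to a polynomial of degree at most $k$, affine in each block. For $b\in\mathcal S^n$ and vectors $u_{ia}$ of norm at most 1 in a Euclidean space, put

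$$H(b,u)=\sum_{i<j}\ \sum_{a,a'<Q}\partial_{ia}\partial_{ja'}f(b)\,\langle u_{ia},u_{ja'}\rangle.$$

**Property 2.** *There are a constant $K=K(k,Q)$, a random variable $\omega$, and maps $s^\pm$ with values in $\mathcal S$, such that for all $b$ and $u$,*

$$H(b,u)=K\Big(\mathbb E_\omega f\big((s^+(b_i,u_i,\omega))_i\big)-\mathbb E_\omega f\big((s^-(b_i,u_i,\omega))_i\big)\Big).$$

*Proof.* We start with Krivine's expansion [10]. Draw $m\ge0$ with probability proportional to $(\pi/2)^{2m+1}/(2m+1)!$, and draw independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{2m+1}$. Put $\kappa(u)=\|u\|\prod_l\operatorname{sgn}\langle\gamma_l,u\rangle$. Since $\sin(\arcsin t)=t$, we have

$$\langle u,u'\rangle=\sinh(\pi/2)\,\mathbb E\big[(-1)^m\kappa(u)\kappa(u')\big].$$

Let $\kappa$ be the array of the numbers $\kappa(u_{ia})\in[-1,1]$, and let $o$ be the centre of $\mathcal S^n$. The sum $\sum_{i<j}\sum_{a,a'}\partial_{ia}\partial_{ja'}f(b)\kappa_{ia}\kappa_{ja'}$ is the coefficient of $\lambda^2\beta^0$ in

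$$f\big((1-\beta)b+\beta o+\lambda\kappa\big).$$

This polynomial has degree at most $k$. Its argument lies in $\mathcal S^n$ when $\beta\in[1/2,1]$ and $|\lambda|\le1/(2Q^2)$. By interpolation on a $(k+1)\times(k+1)$ grid of this rectangle, the coefficient is a fixed linear combination of the values at the grid points, with weights summing to zero.

Let $\omega$ select a point of positive weight and a point of negative weight, each in proportion to its absolute weight. Exchange the two points when $m$ is odd. This defines $s^+$ and $s^-$. □

In arity two, take $f=v$, $b=(\mu_i)_i$, and Gram vectors $u$ of $\Sigma$. Then $v(\mu)=f(b)+H(b,u)$, so that $|v(\mu)-\mathrm{wor}|\le(K+1)\Delta$. Thus languages of arity two are bounded.

**Lemma 3.** *Fix $k,q,Q,\mathcal P$ and $\eta,\varepsilon\in(0,1)$. There is a finite set $\Phi$ of rules over $[Q]$ with the following property. For every rule $\phi$, there is $\phi'\in\Phi$ such that, for all $n$, all $f$, all choices of types, and all $X\succeq\eta\,\mathrm{Id}$ with identity diagonal blocks, the means of $f$ under $\phi$ and $\phi'$ run on $X$ differ by at most $\varepsilon(\max f-\min f)$.*

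*Proof.* Normalize $f$ so that it takes values in $[0,1]$. Put $t_0=1-\eta$, and write $X=t_0Z+(1-t_0)\mathrm{Id}$. Then $Z\succeq0$, and $Z$ has identity diagonal blocks. Let $F_\phi(t)$ be the mean of $f$ when $\phi$ is run on $Z_t=tZ+(1-t)\mathrm{Id}$.

*Bounding the derivatives.* Let $\mathcal C$ be the class of all the functions

$$F(t)=\mathbb E\,f\big(s_1(g_1,\omega),\dots,s_n(g_n,\omega)\big).$$

Here $g$ has any finite number of independent columns of covariance $Z_t$, $\omega$ is any independent random variable, and the $s_i$ are any measurable maps into $\mathcal S$. These functions take values in $[0,1]$, and they include every $F_\phi$.

Fix $F\in\mathcal C$ and $0\le t<\theta<1$. Write $g=\sqrt\theta\,h+\sqrt{1-\theta}\,z$, where the columns of $h$ have covariance $Z_{t/\theta}$ and $z$ is an independent standard Gaussian. Let $b_i(h_i,\omega)$ be the mean of $s_i$ over $z_i$. As $f$ is affine in each block, $F(t)=\mathbb E f(b)$.

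The functions $b_{ia}$ are smooth in $h_i$. Their gradient is $\sqrt{\theta/(1-\theta)}\;\mathbb E_z[s_{ia}z_i]$, so its Euclidean norm is at most $\sqrt{\theta/(1-\theta)}$, whatever the dimension. Let $\xi_{ie}$ be Gram vectors of $Z$; they are orthonormal for fixed $i$. Denoting by $\nabla_e$ the gradient with respect to row $e$ of $h_i$, the vectors

$$u_{ia}=\sqrt{(1-\theta)/\theta}\ \sum_e\xi_{ie}\otimes\nabla_eb_{ia}$$

have norm at most 1. Gaussian integration by parts, followed by Property 2, gives

$$F'(t)=\frac1{1-\theta}\,\mathbb E\,H(b,u)=\frac K{1-\theta}\big(F^+(t/\theta)-F^-(t/\theta)\big),$$

where $F^\pm\in\mathcal C$ do not depend on $t$.

Apply this identity $j$ times, with $\theta=t_0^{1/(2j)}$. Since $1-\theta\ge(1-\sqrt{t_0})/j$, for $t\in[0,t_0]$ we get

$$|F^{(j)}(t)|\le\Big(\frac{2K}{1-\theta}\Big)^j\theta^{-j(j-1)/2}\le j!\,M^j,\tag{4}$$

where $M$ depends only on $K$ and $\eta$.

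*Finitely many derivatives determine the value.* Consider the functions $G$ on $[0,t_0]$ that satisfy $|G^{(j)}|\le2\,j!\,M^j$ for all $j\ge0$. They are analytic, and they form a compact set for the uniform convergence of all derivatives. Hence there are $J$ and $\delta>0$ such that

$$|G^{(j)}(0)|\le\delta\ \text{ for all }j\le J\quad\Longrightarrow\quad|G(t_0)|\le\varepsilon.\tag{5}$$

Otherwise, some limit function would have all its derivatives zero at 0 without vanishing at $t_0$.

*These derivatives lie in a space of finite dimension.* Call *configuration* the data of $n$, the types, $Z$, and a normalized $f=\sum_Cf_C$. We have

$$F_\phi(t)=\sum_C\ \sum_{a\in[Q]^C}f_C(a)\Pr[\phi\text{ outputs }a\text{ on }C].$$

Each probability is a smooth function of the covariance on $C$, near the identity. Its $j$th derivative at $t=0$ is therefore a polynomial of degree at most $j$ in the entries of $Z$ on $C$. The coefficients of this polynomial depend only on $\phi$, on $a$, and on the types on $C$.

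There are finitely many choices of a tuple $a$, a tuple of types and a monomial. So, as $\phi$ varies, the maps sending a configuration to $F_\phi^{(j)}(0)$, for $j\le J$, span a space of finite dimension. By (4), they are uniformly bounded in the supremum norm over configurations.

Hence there is a finite set $\Phi$ such that every $\phi$ has some $\phi'\in\Phi$ whose derivatives at 0, up to order $J$, are within $\delta$ of those of $\phi$ on all configurations. We conclude by applying (5) to $F_\phi-F_{\phi'}$. □

### 3.3 The Algorithm

*Proof of Theorem 2.* Let $\mathcal R$ consist of the families $(\mu_S)_{S\subseteq[n],\,|S|\le k}$ of distributions with consistent marginals and a positive semidefinite covariance matrix. This set is a spectrahedron of polynomial size. Its elements give relaxed solutions, and their value can be computed from the normalized monomial expansion of $v$. Let $\mu^*$ be the point mass at $x^*$. Given $\mu\in\mathcal R$, we supply the procedure required by Lemma 1.

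*Step 1: smoothing.* Let $\eta=\varepsilon$. Let $\mathcal P$ consist of the distributions whose entries are positive multiples of $1/\lceil2q/\eta\rceil$. By rounding up, choose $p_i\in\mathcal P$ with $p_i\ge(1-\eta)\mu_i+\eta/(2q)$ entrywise. Write $p_i=(1-\eta)\mu_i+\eta r_i$.

Let $\tau$ be the random relabelling in which, independently for each $i$, $\tau_i$ is the identity with probability $1-\eta$, and is otherwise a constant drawn from $r_i$. Let $\tau\mu\in\mathcal R$ be the averaged image of $\mu$. Its marginals are the $p_i$, and all its local probabilities are at least $(\eta/2q)^k$.

The covariance $\Sigma'$ of $\tau\mu$ has blocks $\Sigma'_{ij}=(1-\eta)^2\Sigma_{ij}$ for $i\ne j$, and $\Sigma'_{ii}\succeq(1-\eta)\Sigma_{ii}$. So $\Sigma'-(1-\eta)^2\Sigma$ is block diagonal, with blocks at least $\eta\Sigma'_{ii}$. Thus $X(\tau\mu)\succeq\eta\,\mathrm{Id}$.

With the $r_i$ fixed, $\mathbb E\,v(\tau x^*)$ is a polynomial of degree at most $k$ in $\eta$. It takes values in $[\mathrm{wor},\mathrm{opt}]$ on $[0,1]$. Markov's inequality for polynomials gives

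$$\mathbb E\,v(\tau x^*)\ge\mathrm{opt}-k^2\eta\Delta.\tag{6}$$

*Step 2: discretization.* The family $\tau\mu$ is determined by its marginals and by the moments of products of coordinates of the $\chi_{p_i}$ over 2 to $k$ distinct variables. Round these moments to multiples of $1/N$, where $N$ is a sufficiently large polynomial in $n$.

This gives $\nu\in\mathcal R$ with the same marginals, with full local supports, and with $X(\nu)\succeq(\eta/2)\mathrm{Id}$. Moreover, $|v(\sigma\nu)-v(\sigma\tau\mu)|\le\varepsilon$ for every relabelling $\sigma$.

Each $\nu_S$ belongs to a set $\mathcal N$ of size $N^{O(1)}$ that depends only on $n$. Namely, $\mathcal N$ consists of the distributions with full support on at most $k$ coordinates, whose marginals lie in $\mathcal P$ and whose higher moments lie on this grid.

*Step 3: a solution.* Apply Lemma 3 with $Q=q$ and $\eta/2$, and hard-wire the resulting finite set of rules. Run each of them repeatedly on $X(\nu)$, and keep the best output $y$. Then

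$$v(y)\ge\sup_\phi\mathbb E_\phi\,v-O(\varepsilon\Delta).\tag{7}$$

*Step 4: a relabelling.* We claim that we can find the marginals, on sets of at most $k$ variables, of a random relabelling $\sigma$ such that

$$\sup_\phi\mathbb E_\phi\,v\ge\alpha\,v(\nu)+(1-\alpha)\,\mathbb E\,v(\sigma\nu)-O(\varepsilon\Delta).\tag{8}$$

Suppose first that $\Gamma$ is bounded. The function $f(\sigma)=v(\sigma\nu)$ is a sum of functions of at most $k$ variables over the alphabet $[q]^{[q]}$, and its range has length at most $2B\Delta$. By Lemma 3, sampling from a second finite set of rules finds $\sigma$ with $f(\sigma)\le\inf_\psi\mathbb E_\psi f+O(\varepsilon\Delta)$. Lemma 2, applied to the family $(P_C,\nu_C,w_C)$, gives (8).

Now let $\Gamma$ be arbitrary. Call $(\phi[\nu'])_{\nu'\in\mathcal N}$ the *table* of a rule $\phi$. Let $\mathcal T$ and $\mathcal T'$ be the closed convex hulls of the tables of the rules over $[q]$ and over $[q]^{[q]}$, respectively. They are compact and of finite dimension. By Lemma 2 and the minimax theorem, there are $T\in\mathcal T$ and $T'\in\mathcal T'$ such that

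$$P(T[\nu'])\ge\alpha P(\nu')+(1-\alpha)P(T'[\nu']\cdot\nu')\tag{9}$$

for all $P\in\Gamma$ and all $\nu'\in\mathcal N$ of the same arity. The advice is $T'$, stored to precision $1/N$.

The distributions $T'[\nu_S]$ are the marginals of a single random relabelling $\sigma$ of all the variables. Indeed, this holds for the table of a rule, by running it on $X(\nu)$, and it is preserved by mixtures and limits. Similarly, $\sum_Cw_CP_C(T[\nu_C])\le\sup_\phi\mathbb E_\phi v$. Summing (9) over the constraints gives (8), with no error term.

*Conclusion.* Return $y$ and the affine function

$$\ell(\mu')=\alpha\,v(\tau\mu')+(1-\alpha)\,\mathbb E\,v(\sigma\tau\mu').$$

We compute $\ell$ from the normalized monomial expansion. Its gradient thus has polynomial norm, and the finite precision of the advice costs at most $\varepsilon$, however large the weights $w_C$ are.

By (7), (8) and Step 2, $v(y)\ge\ell(\mu)-O(\varepsilon\Delta)$. By (6), and because every outcome of $\sigma\tau x^*$ is a solution,

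$$\ell(\mu^*)\ge\alpha\,\mathrm{opt}+(1-\alpha)\,\mathrm{wor}-O(\varepsilon\Delta).$$

The implied constants depend only on $\Gamma$. Lemma 1 completes the proof. □

## 4 Upper Bounds on the Achievable Factor

We use Raghavendra's reduction [14]. The additional task is to bound the *worst* value of the instances that it produces in the Yes case.

For a function on $[q]^R$ equipped with a product measure, the *influence* of a coordinate is the expected variance in that coordinate. The noise operator $T_\eta$ resamples each coordinate independently with probability $\eta$. Influences are convex in the function. If $G$ takes values in $[0,1]$, the influences of $T_\eta G$ sum to at most $1/\eta$.

We use the invariance principle in the following form [8, 14].

**Property 3.** *Fix a distribution $\nu$ on $[q]^j$, a number $\eta>0$, and a Lipschitz function $\Psi$. Let $x$ consist of $R$ independent samples of $\nu$. Consider a fixed number of functions $T_\eta G(x_s)$, with $s\in[j]$ and $G$ valued in $[0,1]$, all of whose influences are at most $\zeta$. Write them as polynomials in the centred indicators, multilinear across the $R$ samples. Replacing these indicators by Gaussians with the same covariance changes the mean of $\Psi$, applied to these functions, by $o(1)$ as $\zeta\to0$, uniformly in $R$.*

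*Proof of Theorem 3.* Let $r=\infty$ for item 1, and $r=1$ for item 2. As $\rho>\alpha_r(\Gamma)$, there are a fixed pair $(I,\mu)$, with $n$ variables, and $\varepsilon>0$ such that

$$\mathrm{opt}(I)+3\varepsilon<\rho\,v(I,\mu)+(1-\rho)\,\mathrm{wor}_r(I,\mu).\tag{10}$$

We choose $\eta$, $\zeta$ and $\delta$ sufficiently small, in this order. The implied constants depend on $(I,\mu)$.

Given a unique game, the instance $J$ has a variable $(u',i,x)$ for each right vertex $u'$, each $i\in[n]$ and each $x\in[q]^R$. Each constraint $C$ of $I$ distributes its weight $w_C$ according to the following experiment.

1. Draw the left end $u$ of a random edge and, independently for each $i\in C$, a random neighbour $u'_i$ of $u$.
2. Draw $R$ independent samples of $\mu_C$, forming strings $x_i\in[q]^R$. Resample each letter of each $x_i$ from $\mu_i$, independently with probability $\eta$.
3. Apply $P_C$ to the variables $(u'_i,\,i,\,x_i\circ\pi_{uu'_i}^{-1})$, $i\in C$.

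Rounding the weights to rationals has an arbitrarily small effect.

Given a solution $F$ of $J$, let $G_{u,i}(x)$ be the law of $F(u',i,\tilde x\circ\pi_{uu'}^{-1})$, where $u'$ is a random neighbour of $u$ and $\tilde x$ is the noisy version of $x$. Then $v(J,F)=\mathbb E_u\mathrm{Val}(G_u)$, where

$$\mathrm{Val}(G)=\sum_Cw_C\,\mathbb E_{x\sim\mu_C^{\otimes R}}\,P_C\Big(\bigotimes_{i\in C}G_i(x_i)\Big).$$

Say that a label $l$ is *influential at $u$* if it has influence greater than $\zeta$ in some component of some $G_{u,i}$.

*No influential label.* Take $R$ independent Gaussian vectors with covariance $\Sigma$. Substitute them into the polynomials of all the $G_{u,i}$, and project each result onto the simplex. This defines a random solution of $I$. Apply Property 3 to each constraint, with $\Psi$ equal to the mean of $P_C$ composed with the projections. We get

$$\mathrm{Val}(G_u)\le\mathrm{opt}(I)+o(1).\tag{11}$$

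*At most one influential label $l$.* For $a$ in the support of $\mu_i$, let $G^a_{u,i}$ be the restriction of $G_{u,i}$ to $x_l=a$. Its components are again of the form $T_\eta G$, with influences at most $\zeta/\mu_i(a)$.

Substitute Gaussians for the other $R-1$ coordinates, project onto the simplex, and draw $\sigma_i(a)$ independently from the resulting distributions. This defines a random relabelling $\sigma$ of $I$. Apply Property 3 to each constraint, for each fixed value of its $l$th sample. We get

$$\mathrm{Val}(G_u)=\mathbb E\,v(I,\sigma\mu)+o(1)\ge\mathrm{wor}_1(I,\mu)-o(1).\tag{12}$$

*Decoding.* Suppose that an influential label $L'(u)$ has been chosen at a fraction $\beta$ of the left vertices. Give each right vertex $u'$ the list of labels that have influence at least $\zeta/2$ in some function $T_\eta[F(u',i,\cdot)=a]$. This list has at most $2nq/(\eta\zeta)$ elements.

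By convexity, for each chosen $u$, the label $\pi_{uu'}(L'(u))$ is in the list of at least a fraction $\zeta/2$ of its neighbours $u'$. Label the right vertices at random from their lists. In expectation, the satisfied edges with a chosen left end form at least a fraction

$$\beta\eta\zeta^2/(4nq)\tag{13}$$

of all the edges.

*The No case.* Quantity (13) is at most $\delta$, so almost no $u$ has an influential label. By (11), $\mathrm{opt}(J)\le\mathrm{opt}(I)+\varepsilon$.

*The Yes case.* The solution $F(u',i,x)=x_{L(u')}$ has value at least $v(I,\mu)-O(\delta+\eta)$. Thus $\mathrm{opt}(J)\ge v(I,\mu)-\varepsilon$.

Every $G_u$ is a mixture of tuples of maps $[q]^R\to[q]$. Hence $\mathrm{wor}(J)\ge\mathrm{wor}_\infty(I,\mu)$, up to the rounding of the weights.

If the game is isolated, choose an influential label $L'(u)\ne L(u)$ wherever there is one. Isolation bounds (13) by $\delta$. So at almost every $u$, the only label that can be influential is $L(u)$. By (12), $\mathrm{wor}(J)\ge\mathrm{wor}_1(I,\mu)-\varepsilon$.

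For both items, a $\rho$-approximate solution of $J$ in the Yes case has value at least

$$\rho\,v(I,\mu)+(1-\rho)\,\mathrm{wor}_r(I,\mu)-\varepsilon.$$

By (10), this exceeds every solution value in the No case. □

*Proof of Corollary 1.* Thapper and Živný [18] proved that minimization over a finite-valued language is either NP-hard or solved exactly by the basic linear program, which ranges over local distributions with consistent one-variable marginals. Under our assumptions, the second case holds.

The local distributions in Definition 2 are feasible for this program. So $\mathrm{wor}_r(I,\mu)=\mathrm{wor}(I)$ for all $r$, and $\alpha_1=\alpha_\infty$. If $\alpha_1>0$, then (1) gives $0\le v(I,\mu)-\mathrm{wor}(I)\le\Delta/\alpha_1$, so $\Gamma$ is bounded. Theorems 2 and 3 apply. □

Corollary 2 follows directly from Theorem 2 and item 2 of Theorem 3.

## 5 Concluding Remarks

The two bounds differ in the number of solutions that they combine. The algorithm relies on a single optimal solution, which it relabels. A unique game, however, may have many good labellings, and combining them may create very poor solutions of $J$. In particular, the games of [12] have translation constraints, so every translate of a good labelling is good and they are never isolated. We have neither derived the hardness of Isolated UG from that of UG, nor decided whether $\alpha_1=\alpha_\infty$ for all languages. A positive answer to either question would determine the threshold of every CSP in terms of $\alpha_1$.

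The advice in Theorem 2 serves only to supply the table $T'$, and we do not know whether it can be removed for unbounded languages. It also remains to evaluate the relabelling gap of 2 CSP-$q$ for $q\ge3$, and of the shift-invariant problems 2 CSP($\mathcal E_q$) singled out in [3]. Identities analogous to (2) would give explicit lower bounds on these numbers.
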